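\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsthm,amsmath,amsfonts}
\usepackage{enumitem}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\MSE}{MSE}
\DeclareMathOperator{\Bin}{Bin}
\renewcommand{\P}{\operatorname{P}}
\newcommand{\E}{\operatorname{E}}
\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\indic}[1]{\mathbf{1}(#1)}
\newcommand{\ob}{^{\mathsf{o}}}
\newcommand{\ce}{^{\mathsf{c}}}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{The price of discarding censoring times, with an application to pseudo-observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For recurrent events with a terminal event and independent censoring, Overgaard showed that discarding the censoring times of the dead lowers the asymptotic variance of the estimated mean. We study the limits of this result for independent, identically distributed subjects with square integrable counts. In finite samples, discarding can increase the mean squared error, but never by more than a factor 5. The worst-case factor tends to $1.517\ldots$ as a positive censored fraction tends to zero. It is $1+(1-S_0)/(mS_0)+O((mS_0)^{-2})$ when $m$ subjects, but not all, have complete follow-up and the survival probability is at least $S_0$. In regression on pseudo-observations, the comparison can be reversed even asymptotically. In a balanced two-arm trial with proportional means, equal mortality and continuous censoring, the gain turns into a loss exactly when the rate ratio is outside $[3-2\sqrt2,3+2\sqrt2]$, and the sharp worst-case factor is the reciprocal of the survival probability.
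\end{abstract}

\section{Introduction}

The mean number of recurrent events is commonly estimated by weighting each observed event by the inverse of an estimated probability of being uncensored. Suppose that follow-up may also end with a terminal event, death say, and that all censoring times are known, as under administrative censoring. One can keep all the censoring times and use their empirical distribution, which gives the estimator of Lawless and Nadeau \cite{LN}. One can also discard the censoring times of the dead and use a Kaplan--Meier estimate, which gives the estimator of \cite{CL,GL}. Overgaard \cite{O19} used convergence in $p$-variation to prove that discarding is asymptotically more efficient, and to justify regression on the pseudo-observations of either estimator. It is natural to ask whether discarding remains better in finite samples, uniformly in the distribution, or in the regression.

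We show that all three extensions fail, and we measure by how much. Section~\ref{sec:main} bounds the ratio of the mean squared errors by 5, with no positivity assumption. It gives matching upper and lower bounds on the worst-case ratio when the expected risk set is large and when censoring is light. The best constant over all censoring patterns is not determined; it lies between $1.517$ and $5$. We also show that, given censoring times with at least one complete follow-up, no other unbiased estimator is uniformly as good as the one that keeps them. An exactly unbiased compromise nevertheless retains the asymptotic gain with a worst-case ratio tending to 1. Section~\ref{sec:pseudo} gives an exact criterion for the reversal in a proportional means model with bounded covariates independent of death, together with the sharp bound on the loss.

Asymptotic improvements by augmentation go back to \cite{RR} and are developed for recurrent events in \cite{CS22,CS26}. Pseudo-observations based on the second estimator are applied in \cite{AAR}; see also \cite{McCaw}. Finite-sample results for the Kaplan--Meier estimator include its moments in special models \cite{CHL} and its bias \cite{Mauro,Stute}. We know of no earlier distribution-free comparison of the two mean squared errors. Our proofs use Efron's redistribution of mass \cite{Efron} and, in the spirit of \cite{Mauro}, averaging over permutations. The lower bounds involve inverse binomial moments, which are familiar as the cost of post-stratification \cite{Stephan}.

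\section{Main results} \label{sec:main}

Let $N$ be a counting process and $T\in(0,\infty]$ a terminal event time, so that $N(s)=N(s\wedge T)$. Fix $t>0$, assume $\E N(t)^2<\infty$, and write
\[
\mu(s)=\E N(s),\quad S(u)=\P(T>u),\quad R(u)=N(t)-N(u),\quad r(u)=\E R(u).
\]
Let $(N_i,T_i)$, $i=1,\dots,n$, be independent replications of $(N,T)$, independent of the censoring times $C_1,\dots,C_n>0$. Both estimators of $\mu(t)$ have the form
\[
\hat\mu=\frac1n\sum_{i=1}^n\int_0^t\frac{\indic{C_i\ge s}}{\hat K(s)}N_i(\mathrm{d} s).
\]
The estimator $\hat\mu\ob$ keeps the censoring times and uses $\hat K(s)=n^{-1}\#\{i:C_i\ge s\}$. The estimator $\hat\mu\ce$ regards them as censored by death and uses
\[
\hat K(s)=\prod_{u<s}\Big(1-\frac{\#\{i:C_i=u,\ T_i>u\}}{\#\{i:C_i\ge u,\ T_i>u\}}\Big),
\]
with $0/0=0$. Examples~6 and~7 of \cite{O19} contain the following result.

\begin{prop} \label{prop:gain}
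Let the $C_i$ be independent with continuous distribution function $G=1-K$, and suppose $K(t)S(t)>0$. Then $\sqrt n(\hat\mu-\mu(t))$ is asymptotically normal with mean zero for both estimators, and the asymptotic variance for $\hat\mu\ce$ is smaller by
\[
\Delta=\int_0^t r(u)^2\,\frac{1-S(u)}{S(u)}\,\omega(\mathrm{d}u),\qquad \omega(\mathrm{d}u)=\frac{G(\mathrm{d}u)}{K(u)^2}.
\]
\end{prop}

Unless otherwise stated, the censoring times in this section are fixed numbers and $\MSE(\hat\mu)=\E(\hat\mu-\mu(t))^2$. Number the subjects so that $C_1\ge\dots\ge C_n$, and let $m=\#\{i:C_i\ge t\}$ be the number with complete follow-up. Suppose for now that $m\ge1$. Sums over $k$ run over $m<k\le n$. For such $k$ and $i\le k$, put
\[
I_{i,k}=\indic{T_i>C_k},\qquad Y_k=\sum_{i\le k}I_{i,k},\qquad R_{i,k}=N_i(t)-N_i(C_k).
\]
Time moves forward as $k$ decreases. At step $k$, subject $k$ is censored, and $Y_k$ of the $k$ remaining subjects are alive. Note that $R_{i,k}=0$ if $I_{i,k}=0$.

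Each estimator gives a common weight $V_k$ to the events observed in $(C_{k+1},C_k\wedge t]$, where $C_{n+1}=0$ and $V_n=1/n$. For $\hat\mu\ob$, the weight is updated by the \emph{keeping step} $V_{k-1}=V_k\,k/(k-1)$. For $\hat\mu\ce$, it is updated by the \emph{discarding step}
\[
V_{k-1}=\begin{cases}V_k\,Y_k/(Y_k-1)&\text{if $I_{k,k}=1$ and $Y_k\ge2$,}\\ V_k&\text{otherwise.}\end{cases}
\]
This covers tied censoring times, since the factors telescope. We also allow estimators that choose between the two steps according to the value of $Y_k$. In every case, summation by parts gives
\begin{equation} \label{eq:decomp}
\hat\mu=\frac1n\sum_{i=1}^nN_i(t)+\sum_k\xi_k,\qquad \xi_k=V_{k-1}\sum_{i<k}R_{i,k}-V_k\sum_{i\le k}R_{i,k}.
\end{equation}

Let $\mathcal E_k$ be the $\sigma$-algebra of events in the complete data that are invariant under permutations of the first $k$ subjects. Then $\mathcal E_k\subseteq\mathcal E_{k-1}$. The average in \eqref{eq:decomp} is $\mathcal E_n$-measurable, $V_k$ and $Y_k$ are $\mathcal E_k$-measurable, and $\xi_k$ is $\mathcal E_{k-1}$-measurable. Write $\E^\circ$ for expectation when $T_1$ is replaced by $\infty$. Finally, let $w_k=1/(k(k-1))$, $S_k=S(C_k)$, and
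\[
e_k=\E R(C_k)^2,\quad v_k=S_k\Var(R(C_k)\mid T>C_k),\quad \sigma_k^2=\Var R(C_k),
\]
with $v_k=0$ if $S_k=0$. Then $0\le v_k\le e_k$ and
\begin{equation} \label{eq:sigma}
\sigma_k^2=v_k+(1-S_k)(e_k-v_k)\ge\max\{v_k,(1-S_k)e_k\}.
\end{equation}

\begin{lemma} \label{lem:moments}
We have $\E(\xi_k\mid\mathcal E_k)=0$, except in a discarding step with $Y_k=1$. If $Y_k=0$, then $\xi_k=0$. For $y\ge1$, we have $\E(\xi_k^2;Y_k=y)=\psi_k(y)\E^\circ(V_k^2;Y_k=y)$, where
\[
\psi_k(y)=\begin{cases}
\frac{k}{k-1}\big(v_k+\frac{k-y}{k-1}(e_k-v_k)\big)&\text{in a keeping step,}\\
\frac{y}{y-1}v_k&\text{in a discarding step with $y\ge2$,}\\
e_k&\text{in a discarding step with $y=1$.}
\end{cases}
\]
\end{lemma}

\begin{proof}
Assume $S_k>0$, as there is otherwise nothing to prove. In the three cases, $\xi_k/V_k$ equals
\[
\frac{\sum_{i<k}R_{i,k}}{k-1}-R_{k,k},\qquad I_{k,k}\Big(\frac{\sum_{i<k}R_{i,k}}{Y_k-1}-R_{k,k}\Big),\qquad -R_{k,k}.
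\]
The first two average to zero over permutations of the first $k$ subjects. The square of the first averages to $(k-1)^{-2}\{(k-1)\sum_iR_{i,k}^2-\sum_{i\ne j}R_{i,k}R_{j,k}\}$.

Given the survival indicators of steps $n,\dots,k$, the $R_{i,k}$ with $I_{i,k}=1$ are independent and identically distributed, with variance $v_k/S_k$ and second moment $e_k/S_k$. Given $V_k$ and $Y_k=y$, the probability that $I_{k,k}=1$ is $y/k$. In each case, therefore, $\E(\xi_k^2\mid V_k,Y_k=y)=V_k^2\psi_k(y)y/(kS_k)$. The result follows because, by symmetry,
\[
\frac yk\E(V_k^2;Y_k=y)=\E(V_k^2I_{1,k};Y_k=y)=S_k\E^\circ(V_k^2;Y_k=y).\qedhere
\]
\end{proof}

Since $\E^\circ(k-Y_k)=(k-1)(1-S_k)$, the lemma shows that $\hat\mu\ob$ is unbiased with
\begin{equation} \label{eq:mseo}
\MSE(\hat\mu\ob)=\frac{\Var N(t)}n+\sum_kw_k\sigma_k^2.
\end{equation}
For the other estimator, write $\hat\mu\ce=\tilde\mu-B$, where $B=\sum_kB_k$ and $B_k=V_kR_{k,k}\indic{Y_k=1}$. This is the amount lost when the last living subject is censored, so at most one $B_k$ is nonzero. Thus $\tilde\mu$ is unbiased and
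\begin{equation} \label{eq:msec}
\MSE(\tilde\mu)=\frac{\Var N(t)}n+\sum_kv_kQ_k,\qquad \E B^2=\sum_ke_kH_k,
\end{equation}
where $Q_k=\E^\circ(V_k^2Y_k/(Y_k-1);Y_k\ge2)$ and $H_k=\E^\circ(V_k^2;Y_k=1)$.

The second moments of the weights depend on how deaths and censorings are interleaved. To control them for all interleavings at once, we compare $V_k^2$ with a supermartingale. Under $\E^\circ$, define $U_n=1$ and
\begin{equation} \label{eq:U}
U_{k-1}=U_k\,\frac{k-1}{k+1}\times\begin{cases}(Y_k+1)/(Y_k-1)&\text{if }I_{k,k}=1,\\1&\text{otherwise.}\end{cases}
\end{equation}

\begin{lemma} \label{lem:U}
For the weights of $\hat\mu\ce$, and under $\E^\circ$,
\begin{equation} \label{eq:path}
k(k+1)V_k^2\le U_k\,\frac{Y_k+1}{Y_k}.
\end{equation}
If $h\ge0$ is nonincreasing and $J_k\sim\Bin(k+1,S_k)$, then
\begin{equation} \label{eq:dom}
\E^\circ\big(U_kh(Y_k+1)\big)\le\E h(J_k).
\end{equation}
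\end{lemma}

\begin{proof}
The two recursions give
\begin{equation} \label{eq:product}
k(k+1)V_k^2=U_k\,\frac{n+1}n\prod_{j>k:\,I_{j,j}=1}\frac{Y_j^2}{Y_j^2-1}.
\end{equation}
The $Y_j$ in this product are distinct integers in $(Y_k,n]$. Since $\prod_{y=a+1}^ny^2/(y^2-1)=(a+1)n/(a(n+1))$, this proves \eqref{eq:path}.

We prove \eqref{eq:dom} by downward induction. It holds for $k=n$ because $Y_n-1\sim\Bin(n-1,S_n)$. Given $U_k$ and $Y_k+1=j$, subject $k$ is alive with probability $(j-2)/(k-1)$. Multiplying by the factor in \eqref{eq:U}, the outcomes alive and dead get the weights
\begin{equation} \label{eq:tilt}
\frac{j}{k+1}\indic{j\ge3}\qquad\text{and}\qquad 1-\frac{j}{k+1}.
\end{equation}
Between $C_k$ and $C_{k-1}$, each living subject other than subject 1 survives independently with probability $s=S_{k-1}/S_k$. So all but two units of the count $Y+1$ are thinned, and thinning these two as well can only increase $h$. With $\bar h(j)=\E h(\Bin(j,s))$, it follows that $\E^\circ(U_{k-1}h(Y_{k-1}+1))\le\E^\circ(U_k\tilde h(Y_k+1))$, where
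\[
\tilde h(j)=\frac j{k+1}\bar h(j-1)+\Big(1-\frac j{k+1}\Big)\bar h(j),\qquad 0\le j\le k+1.
\]
This function is nonincreasing, since $\tilde h(j+1)\le\bar h(j)\le\tilde h(j)$. Deleting one of $k+1$ Bernoulli trials at random and thinning the rest shows that $\E\tilde h(J_k)=\E h(J_{k-1})$. This completes the induction.
\end{proof}

Put $z_k=\E^\circ(U_k;Y_k=1)$. Lemma~\ref{lem:U} gives $\E^\circ U_k\le1$ and $z_k\le\P(J_k\le2)$. With the binomial tail bound \eqref{eq:tail} of Appendix~\ref{app:bin}, it yields
\begin{equation} \label{eq:QH}
Q_k\le\frac{3(1-z_k)}{k(k+1)},\qquad H_k\le\frac{2z_k}{k(k+1)},\qquad z_k\le\frac{k+1}{k-1}(1-S_k),
\end{equation}
and, by \eqref{eq:sigma}, there is an absolute constant $c$ such that
\begin{equation} \label{eq:Hsmall}
e_kH_k\le c\exp(-kS_k/2)\,w_k\sigma_k^2.
\end{equation}

\begin{theorem} \label{thm:five}
For every $n$, all censoring times, and every distribution of $(N,T)$ with $\E N(t)^2<\infty$,
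\[
\MSE(\hat\mu\ce)\le5\MSE(\hat\mu\ob).
\]
\end{theorem}

\begin{proof}
Let $m\ge1$. By \eqref{eq:QH} and \eqref{eq:sigma},
\[
\frac53v_kQ_k+\frac52e_kH_k\le5\,\frac{v_k+z_k(e_k-v_k)}{k(k+1)}\le5w_k\sigma_k^2.
\]
Apply $(a-b)^2\le\frac53a^2+\frac52b^2$ to $a=\tilde\mu-\mu(t)$ and $b=B$, and compare \eqref{eq:msec} with \eqref{eq:mseo}.

If $m=0$, the estimators coincide with those for the horizon $C_1$. Run the same argument at that horizon. Changing the target back to $\mu(t)$ adds $(\mu(t)-\mu(C_1))^2$ to both $\MSE(\tilde\mu)$ and $\MSE(\hat\mu\ob)$, which preserves the inequality.
\end{proof}

The factor cannot be replaced by 1. The following example has one event per subject and supplies the lower bounds.

\begin{example} \label{ex:lower}
Let $1\le m<n$, $0<a<C_n$, $s\in(0,1]$ and $\eta\in(0,1)$. Let $T=\infty$ with probability $s$ and $T=a$ otherwise. A subject with $T=\infty$ has its event at time $t$ with probability $\eta$. All other subjects have their event at time $a/2$. Then $N(t)=1$, and \eqref{eq:mseo} gives $\MSE(\hat\mu\ob)=\eta s(1-\eta s)(1/m-1/n)$.

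Let $M\sim\Bin(m,s)$ and $D\sim\Bin(n-m,s)$ be the independent numbers of survivors among the first $m$ and the last $n-m$ subjects, and let $R_i$ indicate an event at $t$. Then
\[
n(\hat\mu\ce-1)=\frac DM\indic{M\ge1}\sum_{i\le m}R_i-\sum_{i>m}R_i.
\]
Write $g_m(s)=\E(1/M;M\ge1)$. As $\eta\to0$, we get $n^2\MSE(\hat\mu\ce)/\eta\to g_m(s)\E D^2+\E D$, so
\begin{equation} \label{eq:lower}
\frac{\MSE(\hat\mu\ce)}{\MSE(\hat\mu\ob)}\to\frac mn\Big\{1+\big(1+(n-m-1)s\big)g_m(s)\Big\}.
\end{equation}
For $n=3$, $m=2$ and $s=2/3$, the limit is $10/9$.
\end{example}

For given censoring times, let $\rho(S_0)$ be the smallest constant such that $\MSE(\hat\mu\ce)\le\rho(S_0)\MSE(\hat\mu\ob)$ for all distributions with $\E N(t)^2<\infty$ and $\P(T\ge t)\ge S_0$. Define also
\[
g(x)=e^{-x}\sum_{j=1}^\infty\frac{x^j}{j\cdot j!},\qquad \rho_*=1+\max_{x>0}g(x)=1.517\ldots.
\]
The next theorem shows that Example~\ref{ex:lower} is asymptotically extremal in two regimes.

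\begin{theorem} \label{thm:sharp}
Consider any censoring times with $1\le m<n$. With absolute constants in the error terms,
\begin{enumerate}[label=(\alph*)]
\item $\displaystyle\rho(S_0)=1+\frac{1-S_0}{mS_0}+O\big((mS_0)^{-2}\big)$ for $0<S_0\le1$;
\item $\rho(0)=\rho_*+O(\sqrt\varepsilon)$, where $\varepsilon=(n-m)/n$ is the censored fraction.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Put $x=mS_0$. By Theorem~\ref{thm:five}, we may assume $x\ge1$. For $s=S_0$, the limit in \eqref{eq:lower} is
\[
(1-\varepsilon)\{1+(1-S_0)g_m(S_0)\}+\varepsilon xg_m(S_0).
\]
By \eqref{eq:glower}, this is at least $1+(1-S_0)/x-O(x^{-2})$.

For the upper bound, note that $S_k\ge S_0$. Let
\[
b_k=k(k+1)\E^\circ V_k^2,\qquad \gamma_k=k(k+1)\E^\circ\Big(\frac{V_k^2}{Y_k-1};Y_k\ge2\Big).
\]
Given $V_k$ and $Y_k$, subject $k$ is alive with probability $(Y_k-1)/(k-1)$, so
\begin{equation} \label{eq:Vrec}
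\E^\circ(V_{k-1}^2\mid V_k,Y_k)=V_k^2\Big\{1+\frac{\indic{Y_k\ge2}}{k-1}\Big(2+\frac1{Y_k-1}\Big)\Big\}.
\end{equation}
Hence $b_{k-1}\le b_k+\gamma_k/(k+1)$ and
\begin{equation} \label{eq:Qgamma}
k(k+1)Q_k\le b_k+\gamma_k\le1+\frac1n+\gamma_k+\sum_{i=k+1}^n\frac{\gamma_i}{i+1}.
\end{equation}
For $j\ge3$ we have $\frac{j}{(j-1)(j-2)}\le\frac1{j+1}+\frac{25}{(j+1)(j+2)}$. Lemma~\ref{lem:U} and \eqref{eq:inverse} therefore give
\[
\gamma_i\le\frac1{iS_i}+\frac{25}{(iS_i)^2}\le\frac1i+\frac{1-S_i}{iS_0}+\frac{25}{(iS_0)^2}.
\]
Insert this in \eqref{eq:Qgamma}. The terms $1/i$, together with $1+1/n$, contribute at most $1+2/k\le(k+1)/(k-1)$. The last terms contribute $O(x^{-2})$.

For the middle terms we interchange the order of summation. Since $N$ is increasing, $v_k\le e_k\le e_i$ for $k\le i$. Their contribution to $\sum_kv_kQ_k$ is thus at most
\[
\sum_{i=m+1}^n\frac{(1-S_i)e_i}{i(i+1)S_0}\Big(\frac1i+\sum_{m<k<i}\frac1{k(k+1)}\Big)\le\frac1x\sum_{i=m+1}^nw_i(1-S_i)e_i,
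\]
because the bracket equals $1/(m+1)$. By \eqref{eq:sigma} and $x\ge1$,
\[
v_i+\frac{(1-S_i)e_i}x=v_i\Big(1+\frac{1-S_i}x\Big)+\frac{\sigma_i^2-v_i}x\le\Big(1+\frac{1-S_0}x\Big)\sigma_i^2.
\]
This proves the claimed bound with $\tilde\mu$ in place of $\hat\mu\ce$. By \eqref{eq:Hsmall}, $\E B^2\le ce^{-x/2}\MSE(\hat\mu\ob)$, and the triangle inequality in $L^2$ finishes the proof.

(b) By Theorem~\ref{thm:five}, we may assume that $\varepsilon$ is small. Then $m\ge1/(2\varepsilon)$. Let $x_*$ maximize $g$ and take $s=x_*/m$ in \eqref{eq:lower}. By \eqref{eq:gupper}, the limit is at least $(1-\varepsilon)(1+g_m(s))\ge\rho_*-O(\varepsilon)$.

For the upper bound, let $\bar B=\sum_k\E(B_k\mid\mathcal E_k)$. The $k$th term is $k^{-1}V_k\indic{Y_k=1}\sum_{i\le k}R_{i,k}$, which has second moment $e_kH_k/k$. By the Cauchy--Schwarz inequality and \eqref{eq:Hsmall},
\[
\E\bar B^2\le\Big(\sum_k\frac1k\Big)\sum_ke_kH_k=O(\varepsilon)\MSE(\hat\mu\ob).
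\]
Adding $\bar B$ to $\hat\mu\ce$ replaces $\xi_k$ in \eqref{eq:decomp} by $\xi_k-\E(\xi_k\mid\mathcal E_k)$. Hence
\[
\MSE(\hat\mu\ce+\bar B)\le\frac{\Var N(t)}n+\sum_k(v_kQ_k+e_kH_k),
\]
and it suffices to show that $v_kQ_k+e_kH_k\le(\rho_*+O(\sqrt\varepsilon))w_k\sigma_k^2$.

We have $V_k^2\ge n^{-2}$, while \eqref{eq:Vrec} gives $\E^\circ V_k^2\le n^{-2}(1+3/m)^{n-m}=n^{-2}(1+O(\varepsilon))$. Since $Y_k-1\sim\Bin(k-1,S_k)$ under $\E^\circ$ and $n^{-2}\le w_k$, it follows that
\[
Q_k+H_k\le w_k\{1+g_{k-1}(S_k)+O(\varepsilon)\}.
\]
If $S_k\le\sqrt\varepsilon$, then $v_k\le e_k\le\sigma_k^2/(1-\sqrt\varepsilon)$, and $1+g_{k-1}(S_k)\le\rho_*+\sqrt\varepsilon$ by \eqref{eq:gupper}. If $S_k>\sqrt\varepsilon$, then $kS_k\ge1/(2\sqrt\varepsilon)$. In that case $g_{k-1}(S_k)=O(\sqrt\varepsilon)$ by \eqref{eq:gupper}, and $e_kH_k=O(\sqrt\varepsilon)w_k\sigma_k^2$ by \eqref{eq:Hsmall}. The required bound holds in both cases.
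\end{proof}

It follows that the comparison in Proposition~\ref{prop:gain} is not uniform, whatever the continuous censoring distribution.

\begin{corollary} \label{cor:iid}
Let $n\ge2$, and let the $C_i$ be independent with continuous distribution function $G$, where $G(t)>0$. Consider the ratio of the unconditional mean squared errors of $\hat\mu\ce$ and $\hat\mu\ob$. Its supremum over distributions with $N(t)\le1$ lies between
\[
\frac{n-1}n\Big(1+\max_{0\le s\le1}g_{n-1}(s)\Big)\qquad\text{and}\qquad5.
\]
The lower bound exceeds $1$ for every $n\ge3$ and tends to $\rho_*$.
\end{corollary}

\begin{proof}
The upper bound follows by conditioning on the censoring times. For the lower bound, choose $0<a<b\le t$ with $G(a)=\delta^2$ and $G(b)=\delta$, and use Example~\ref{ex:lower} with the late event moved to $b$. If no $C_i$ precedes $b$, both errors vanish. With probability $n\delta+O(\delta^2)$, exactly one $C_i$ precedes $b$ and it exceeds $a$. This is the case $m=n-1$ of the example. The remaining outcomes have probability $O(\delta^2)$ for fixed $n$, and both estimators lie in $[0,n]$. Let $\delta\to0$ and then $\eta\to0$.

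For $j\ge2$, we have $g_j(1)=1/j$ and $g_j'(1)=-1/(j-1)$, so the bound exceeds 1 for $n\ge3$. Its limit follows from \eqref{eq:gupper}.
\end{proof}

One may hope that another estimator gets the gain at no price. For an integer $\ell\ge2$, let $\hat\mu^{(\ell)}$ use a discarding step when $Y_k\ge\ell$ and a keeping step otherwise. Part (a) below adapts the argument of Godambe and Joshi \cite{GJ} for the Horvitz--Thompson estimator.

\begin{theorem} \label{thm:unbiased}
Fix censoring times with $m\ge1$.
\begin{enumerate}[label=(\alph*)]
\item Let $\hat\theta$ be a function of the censored data that is unbiased for $\mu(t)$ under every finitely supported distribution of $(N,T)$. Unless $\hat\theta=\hat\mu\ob$ identically, $\Var\hat\theta>\Var\hat\mu\ob$ under some such distribution.
\item Under every distribution with $\E N(t)^2<\infty$, the estimator $\hat\mu^{(\ell)}$ is unbiased and
\[
\Var\hat\mu^{(\ell)}\le\frac{\ell(\ell+1)}{(\ell-1)^2}\Var\hat\mu\ob.
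\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Put $\delta=\hat\theta-\hat\mu\ob$. Among data sets with $\delta\ne0$, choose one with the smallest number $\nu$ of observed events in $[0,t]$. Complete its trajectories without adding events, and include one further trajectory that has no events. Give these trajectories probabilities proportional to $\eta^{N(t)}$. Then $\E\delta^2\ge c_0\eta^\nu$ for some $c_0>0$ and all $\eta\in(0,1)$.

Consider
\[
L=\sum_{i=1}^n\int_0^t\frac{N_i(\mathrm{d}s)}{\#\{j:C_j\ge s\}},
\]
which adds up the same function of each complete trajectory. Since $\E\delta=0$ under every exponential tilt by this function, differentiation gives $\E(\delta L)=0$. Now $L=\hat\mu\ob$ when all events in $[0,t]$ are observed. So $\delta(L-\hat\mu\ob)\ne0$ requires at least $\nu+1$ events, and $\E(\delta\hat\mu\ob)=O(\eta^{\nu+1})$. Thus $\Var\hat\theta-\Var\hat\mu\ob=\E\delta^2+2\E(\delta\hat\mu\ob)>0$ for small $\eta$.

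(b) Unbiasedness follows from Lemma~\ref{lem:moments}. If $n<\ell$, the estimator is $\hat\mu\ob$, so assume $n\ge\ell$. Update $U_k$ by \eqref{eq:U} in discarding steps and leave it unchanged in keeping steps. By \eqref{eq:tilt}, $\E^\circ U_k=1$. All discarding steps come first, and their values of $Y_j$ in \eqref{eq:product} are at least $\ell$. Afterwards, $kV_k$ is constant. Hence $(kV_k)^2\le U_k\ell/(\ell-1)$ throughout.

Let $d_k=\E^\circ\{U_k(k-Y_k)/(k-1)\}$ be the weighted mean fraction of dead among subjects $2,\dots,k$, so that $d_n=1-S_n$. For $k\ge3$, removing subject $k$ in a keeping step leaves the conditional mean of this fraction unchanged. By \eqref{eq:tilt}, a discarding step multiplies its weighted conditional mean by $\kappa_k=k(k-1)/((k+1)(k-2))$. This matters only if $k>\ell$, since otherwise the fraction is zero in such a step. Redefine $\kappa_k=1$ for $k\le\ell$. Accounting for the subsequent deaths, with $s=S_{k-1}/S_k$, gives $d_{k-1}\le s\kappa_kd_k+1-s$. By induction,
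\[
d_k\le(1-S_k)\prod_{j>k}\kappa_j\le(1-S_k)\frac{\ell+1}{\ell-1}.
\]
Lemma~\ref{lem:moments} and \eqref{eq:sigma} now give
\[
\E\xi_k^2\le w_k\frac\ell{\ell-1}\Big(\frac\ell{\ell-1}v_k+d_k(e_k-v_k)\Big)\le\frac{\ell(\ell+1)}{(\ell-1)^2}w_k\sigma_k^2.
\]
Summing over $k$ proves the claim.
\end{proof}

If $\ell\to\infty$ and $\ell/n\to0$, the factor in (b) tends to 1. Moreover, $\P(\hat\mu^{(\ell)}=\hat\mu\ce)\to1$ in the setting of Proposition~\ref{prop:gain}, because every $Y_k$ is at least $\#\{i:C_i\wedge T_i\ge t\}$. The full asymptotic gain is therefore available at a vanishing price.

\section{Application to regression on pseudo-observations} \label{sec:pseudo}

We return to the assumptions of Proposition~\ref{prop:gain} and add a covariate vector $Z$, with the censoring time independent of $(N,T,Z)$. For either estimator, the pseudo-observations are $\hat\mu_{n,i}=n\hat\mu-(n-1)\hat\mu_{-i}$, where $\hat\mu_{-i}$ leaves out subject $i$.

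The asymptotic theory is due to \cite{JM,OPP}, and variance formulas of the following kind appear for survival outcomes in \cite{O25}. Example~8 of \cite{O19} assumes more than four moments. Appendix~\ref{app:pseudo} shows that two suffice for bounded weights.

\begin{prop} \label{prop:pseudo}
Let $A$ be a bounded real function of $Z$. Then $n^{-1/2}\sum_iA_i\{\hat\mu_{n,i}-\E(N_i(t)\mid Z_i)\}$ is asymptotically normal with mean zero. With $W_0=\E\{A^2\Var(N(t)\mid Z)\}$, the variances for the two estimators are
\begin{align*}
W\ob&=W_0+\int_0^t\Var\big(A\{R(u)-r(u)\}\big)\,\omega(\mathrm{d}u),\\
W\ce&=W_0+\int_0^tS(u)\Var\big(A\{R(u)-r(u)/S(u)\}\bigm|T>u\big)\,\omega(\mathrm{d}u).
\end{align*}
\end{prop}

Consider the proportional means model
\begin{equation} \label{eq:model}
\E(N(s)\mid Z)=\mu(s)\lambda(Z)\quad(s\le t),\qquad \lambda(Z)=e^{\beta^\top Z}/\E e^{\beta^\top Z}.
\end{equation}
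Estimate $\beta$ from the Poisson-type equations $\sum_i(1,Z_i^\top)^\top(\hat\mu_{n,i}-e^{\alpha+\beta^\top Z_i})=0$. Let $\Sigma=\Var Z$ be the covariance of the covariates among subjects. Let $z_*$ and $\Sigma_*$ be their mean and covariance among events, that is, under the distribution with density $\lambda(Z)$.

\begin{theorem} \label{thm:regression}
Suppose that \eqref{eq:model} holds with $\mu(t)>0$, that $Z$ is bounded and independent of $T$, and that $\Sigma$ is nonsingular. Let $\Gamma\ob$ and $\Gamma\ce$ be the asymptotic covariance matrices of $\sqrt n(\hat\beta-\beta)$ for the two kinds of pseudo-observations. With $\Delta$ as in Proposition~\ref{prop:gain},
\begin{equation} \label{eq:criterion}
\Gamma\ob-\Gamma\ce=\frac{\Delta}{\mu(t)^2}\,\Sigma_*^{-1}(2\Sigma_*-\Sigma)\Sigma_*^{-1}.
\end{equation}
Moreover, $\Gamma\ce\le\Gamma\ob/S(t)$ in the positive semidefinite order.
\end{theorem}

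\begin{proof}
The estimating function is the gradient of a concave function whose Hessian does not involve the pseudo-observations. Divided by $n$, this Hessian converges locally uniformly to a negative definite limit. By Proposition~\ref{prop:pseudo}, the estimating function is $O_{\P}(\sqrt n)$ at the true parameter. A unique root thus exists with probability tending to 1, and the usual linearization applies. It shows that $a^\top\Gamma\ob a$ and $a^\top\Gamma\ce a$ equal $W\ob$ and $W\ce$ for $A=a^\top\Sigma_*^{-1}(Z-z_*)/\mu(t)$.

Fix $u$ and drop it from the notation. We have $\E(A\lambda)=0$ and $\E(R\mid Z)=r\lambda$. Also, $R=0$ on $\{T\le u\}$, and this event is independent of $A$. The two integrands in Proposition~\ref{prop:pseudo} therefore expand to
\begin{equation} \label{eq:integrands}
\E(A^2R^2)-r^2\chi\qquad\text{and}\qquad\E(A^2R^2)-\frac{r^2}S\chi,
\end{equation}
where $\chi=2\E(A^2\lambda)-\Var A$. So $W\ob-W\ce=\Delta\chi$, which is \eqref{eq:criterion}.

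For the bound, put $\zeta=A(R-r)$, $\tau_1^2=\Var(\zeta\mid T>u)$ and $\tau_0^2=r^2\Var A$. Since $\zeta=-rA$ on $\{T\le u\}$, we have $\Var\zeta\ge S\tau_1^2+(1-S)\tau_0^2$. Also, $A(R-r/S)=\zeta-rA(1-S)/S$. The triangle inequality and convexity give
\[
S\Var\big(A(R-r/S)\mid T>u\big)\le\frac{(S\tau_1+(1-S)\tau_0)^2}S\le\frac{\Var\zeta}{S(t)}.
\]
Integrating over $u$ shows that $W\ce\le W\ob/S(t)$.
\end{proof}

When $\Delta>0$, discarding is thus at least as good for all contrasts of $\beta$ exactly when $\Sigma_*\ge\Sigma/2$. The criterion does not involve the baseline mean, the mortality, the censoring distribution or the dependence between a subject's events.

\begin{example} \label{ex:trial}
In Theorem~\ref{thm:regression}, let $\P(Z=0)=\P(Z=1)=1/2$, and let $\theta=e^\beta$ be the rate ratio. Then $\Sigma=1/4$ and $\Sigma_*=\theta/(1+\theta)^2$. If $\Delta>0$, discarding is strictly worse for estimating $\beta$ exactly when $(1+\theta)^2>8\theta$, that is, when
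\[
\theta<3-2\sqrt2\approx0.17\qquad\text{or}\qquad\theta>3+2\sqrt2\approx5.83.
\]

The factor $1/S(t)$ is best possible in these trials, for every continuous $G$ with $0<G(t)<1$ and every prescribed $S(t)=S_0\in(0,1)$. To see this, let $T=a<t$ with probability $1-S_0$ and $T=\infty$ otherwise. Let the events follow an independent Poisson process with rate $\theta^Z$, stopped at $T$. As $\theta\to0$, both $\E(A^2N(t)^2)$ and $\E(A^2\lambda)$ are $O(1/\theta)$, whereas $\Var A$ is of exact order $\theta^{-2}$. The function $r$ depends on $\theta$ only through the factor $1+\theta$. By \eqref{eq:integrands},
\[
\frac{\Gamma\ce}{\Gamma\ob}\to\frac{\int_0^tr(u)^2S(u)^{-1}\omega(\mathrm{d}u)}{\int_0^tr(u)^2\omega(\mathrm{d}u)},
\]
and this tends to $1/S_0$ as $a\to0$.
\end{example}

\section{Concluding remarks}

The two losses have different sources. For the mean, the loss comes from the randomness of Kaplan--Meier weights in a small risk set. Theorem~\ref{thm:sharp}(a) shows that it disappears uniformly when the expected risk set grows, which supports the recommendation in \cite{O19}. In regression, discarding imputes the pooled mean among survivors to each censored survivor. This is a poor guess in a group with few events, and the resulting loss persists in large samples.

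We do not know whether 5 can be replaced by $\rho_*$ in Theorem~\ref{thm:five}. Under heavy censoring, this would require control of the covariance between $\tilde\mu$ and $B$, for which our proof uses only an elementary inequality.

\appendix

\section{Binomial estimates} \label{app:bin}

Let $M\sim\Bin(j,s)$ with $s>0$. Shifting the index of summation gives
\begin{equation} \label{eq:inverse}
\begin{aligned}
\E\frac1{M+1}&=\frac{\P(\Bin(j+1,s)\ge1)}{(j+1)s},\\
\E\frac1{(M+1)(M+2)}&=\frac{\P(\Bin(j+2,s)\ge2)}{(j+1)(j+2)s^2}.
\end{aligned}
\end{equation}
For $M\ge1$ we have $1/M\ge1/(M+1)+1/((M+1)(M+2))$. Hence, for $x=js\ge1$,
\begin{equation} \label{eq:glower}
\begin{aligned}
g_j(s)&\ge\frac1{x+s}+\frac1{(x+s)(x+2s)}-O(e^{-x})\\
&\ge\frac1x+\frac{1-s}{x^2}-O(x^{-3}).
\end{aligned}
\end{equation}
We also have $1/M\le2/(M+1)$ for $M\ge1$. By \cite{BH}, the total variation distance between $\Bin(j,s)$ and the Poisson distribution with mean $js$ is at most $s$. These facts give
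\begin{equation} \label{eq:gupper}
g_j(s)\le\frac2{(j+1)s},\qquad|g_j(s)-g(js)|\le s.
\end{equation}
For $k\ge2$,
\begin{equation} \label{eq:tail}
\P(\Bin(k+1,s)\le2)\le(1-s)\min\Big\{\frac{k+1}{k-1},\,(2+ks)^2e^{2-ks}\Big\}.
\end{equation}
The first bound is Markov's inequality for the number of failures. The second holds because the probability is at most $(1+(k+1)s)^2(1-s)^{k-1}$.

Finally, $g'(x)+g(x)=(1-e^{-x})/x$ is strictly decreasing. So $e^xg'(x)$ is strictly decreasing, and $g$ has a unique maximum, at which $g(x)=(1-e^{-x})/x$. At $x=3/2$, the two sides of this equation are $0.51735\ldots$ and $0.51791\ldots$. The maximum lies between these values.

\section{Proof of Proposition~\ref{prop:pseudo}} \label{app:pseudo}

Stop $N$ at $t$ and fix $p\in(4/3,2)$. We use three results from \cite{O19}.

First, by Examples~6 and~7 there, either estimator is $\phi(F_n)$, where $F_n=n^{-1}\sum_i\delta_i$. Here $\delta_i$ is a vector of counting processes with $p$-variation norm $\|\delta_i\|\le2(1+N_i(t))$. The functional $\phi$ is Fréchet differentiable of any order near $F=\E\delta_i$.

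Second, by Theorem~3 there and its proof, the average of $n$ independent copies of a square integrable counting process has expected distance $O(n^{1/p-1})=o(n^{-1/4})$ from its mean in this norm. The constant depends only on $p$ and a bound on the second moment.

Third, by Appendix~B there,
\begin{equation} \label{eq:influence}
\phi(F)+\phi_F'(\delta-F)=N(t)-\int_0^t\{R(u)-\E(R(u)\mid\mathcal A_u)\}\frac{M_C(\mathrm{d}u)}{K(u)}.
\end{equation}
Here $M_C$ is the martingale of the censoring time. The $\sigma$-algebra $\mathcal A_u$ is trivial for $\hat\mu\ob$ and generated by $\{T>u\}$ for $\hat\mu\ce$. For an integrand $f$ determined by $(N,T,Z)$, the integral $\int_0^t f\d M_C/K$ has conditional mean zero and conditional variance $\int_0^t f^2\d\omega$, given $(N,T,Z)$.

Leaving out subject $i$ changes $F_n$ by $-(\delta_i-F_n)/(n-1)$, and $\max_i\|\delta_i\|/n\to0$ in probability. With probability tending to 1, Taylor's formula therefore gives, uniformly in $i$,
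\[
\hat\mu_{n,i}=\phi(F_n)+\phi_{F_n}'(\delta_i-F_n)+O(\|\delta_i-F_n\|^2/n).
\]
By square integrability, the average absolute remainder is $O_{\P}(1/n)$. Let $\bar A=n^{-1}\sum_iA_i$ and $F_n^A=n^{-1}\sum_iA_i\delta_i$. Then
\[
\frac1n\sum_iA_i\hat\mu_{n,i}=\bar A\phi(F_n)+\phi_{F_n}'(F_n^A-\bar AF_n)+O_{\P}(1/n).
\]
If $|A|\le a_0$, then $A=-a_0+\int_{-a_0}^{a_0}\indic{A>a}\d a$. Applying the second result to the counting processes $\indic{A>a}\delta$ shows that $\|F_n^A-F^A\|=o_{\P}(n^{-1/4})$, where $F^A=\E(A\delta)$. A further Taylor expansion now gives
\[
\frac1n\sum_iA_i\hat\mu_{n,i}=\frac1n\sum_i\Big[A_i\{\phi(F)+\phi_F'(\delta_i-F)\}+\phi_F''(\dot F,\delta_i-F)\Big]+o_{\P}(n^{-1/2}),
\]
where $\dot F=F^A-F\E A$.

The second-derivative term is the derivative of the left side of \eqref{eq:influence} along $F+\tau\dot F$ at $\tau=0$. This path corresponds to the density $1+\tau(A-\E A)$, under which censoring remains independent with the same distribution. So \eqref{eq:influence} holds along the path, and only the conditional expectation on its right side varies. The derivative of that conditional expectation is $\E(\zeta_u\mid\mathcal A_u)$, where $\zeta_u=A\{R(u)-\E(R(u)\mid\mathcal A_u)\}$. The sum in the proposition is therefore asymptotically linear, with summand
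\[
A\{N(t)-\E(N(t)\mid Z)\}-\int_0^t\{\zeta_u-\E(\zeta_u\mid\mathcal A_u)\}\frac{M_C(\mathrm{d}u)}{K(u)}.
\]
This has mean zero and variance $W_0+\int_0^t\E\Var(\zeta_u\mid\mathcal A_u)\,\omega(\mathrm{d}u)$. The two choices of $\mathcal A_u$ give $W\ob$ and $W\ce$. \qed

\begin{thebibliography}{99}

\bibitem{AAR} P.~K. Andersen, J.~Angst and H.~Ravn. Modeling marginal features in studies of recurrent events in the presence of a terminal event. \emph{Lifetime Data Anal.} 25:681--695, 2019.

\bibitem{BH} A.~D. Barbour and P.~Hall. On the rate of Poisson convergence. \emph{Math. Proc. Cambridge Philos. Soc.} 95:473--480, 1984.

\bibitem{CHL} Y.~Y. Chen, M.~Hollander and N.~A. Langberg. Small-sample results for the Kaplan--Meier estimator. \emph{J. Amer. Statist. Assoc.} 77:141--144, 1982.

\bibitem{CL} R.~J. Cook and J.~F. Lawless. Marginal analysis of recurrent events and a terminating event. \emph{Stat. Med.} 16:911--924, 1997.

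\bibitem{CS22} G.~Cortese and T.~H. Scheike. Efficient estimation of the marginal mean of recurrent events. \emph{J. R. Stat. Soc. Ser. C} 71:1787--1821, 2022.

\bibitem{CS26} G.~Cortese and T.~H. Scheike. Efficient estimation of regression models for recurrent events in presence of terminal events. arXiv:2611.06431, 2026.

\bibitem{Efron} B.~Efron. The two sample problem with censored data. \emph{Proc. Fifth Berkeley Symp. Math. Statist. Probab.} 4:831--853, 1967.

\bibitem{GL} D.~Ghosh and D.~Y. Lin. Nonparametric analysis of recurrent events and death. \emph{Biometrics} 56:554--562, 2000.

\bibitem{GJ} V.~P. Godambe and V.~M. Joshi. Admissibility and Bayes estimation in sampling finite populations.~I. \emph{Ann. Math. Statist.} 36:1707--1722, 1965.

\bibitem{JM} M.~Jacobsen and T.~Martinussen. A note on the large sample properties of estimators based on generalized linear models for correlated pseudo-observations. \emph{Scand. J. Stat.} 43:845--862, 2016.

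\bibitem{LN} J.~F. Lawless and C.~Nadeau. Some simple robust methods for the analysis of recurrent events. \emph{Technometrics} 37:158--168, 1995.

\bibitem{Mauro} D.~Mauro. A combinatoric approach to the Kaplan--Meier estimator. \emph{Ann. Statist.} 13:142--149, 1985.

\bibitem{McCaw} Z.~R. McCaw, A.~Ocampo, E.~Giudice, F.~Song and J.~Gronsbell. Pseudo-value based mean cumulative count regression. arXiv:2606.24024, 2026.

\bibitem{O19} M.~Overgaard. Counting processes in $p$-variation with applications to recurrent events. arXiv:1903.04296, 2019.

\bibitem{O25} M.~Overgaard. A comparison of Kaplan--Meier-based inverse probability of censoring weighted regression methods. \emph{Lifetime Data Anal.}, 2025.

\bibitem{OPP} M.~Overgaard, E.~T. Parner and J.~Pedersen. Asymptotic theory of generalized estimating equations based on jack-knife pseudo-observations. \emph{Ann. Statist.} 45:1988--2015, 2017.

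\bibitem{RR} J.~M. Robins and A.~Rotnitzky. Recovery of information and adjustment for dependent censoring using surrogate markers. In \emph{AIDS Epidemiology}, 297--331. Birkhäuser, 1992.

\bibitem{Stephan} F.~F. Stephan. The expected value and variance of the reciprocal and other negative powers of a positive Bernoullian variate. \emph{Ann. Math. Statist.} 16:50--61, 1945.

\bibitem{Stute} W.~Stute. The bias of Kaplan--Meier integrals. \emph{Scand. J. Stat.} 21:475--484, 1994.

\end{thebibliography}

\end{document}
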